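# On the Optimal Order of Shift-and-Invert Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rayleigh quotient iteration triples the number of correct digits of an eigenvector with each shifted linear solve. We prove that no algorithm has a higher order, whatever its real shifts, right-hand sides, memory and randomness. More generally, we determine the smallest achievable error for every schedule of matrix-vector products, shift updates and solver tolerances. Suppose that a symmetric matrix of size $n\ge 3T+2$ is known in advance to accuracy $\tau$. The best error after $T$ solves is then $\Theta(\tau^{3^T})$ if the solves are exact and $\Theta(\tau^{2^T})$ if they have a fixed residual tolerance. With $m$ exact solves per shift, the optimal order is $2m+1$. The lower bounds hold for most matrices in the ball of radius $\tau$, and a Riemannian search method attains them. For nonsymmetric matrices, the optimal order per solve is $2$ with exact solves. With a fixed tolerance it is the golden ratio, and it drops to $1$ if the transpose is unavailable. The main tool is an exact formula for the distribution of a matrix conditioned on adaptively chosen solves.

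**Keywords:** Eigenvector Computation, Shift-and-invert Preconditioning, Rayleigh Quotient Iteration, Inexact Solves, Oracle Lower Bounds

## 1. Introduction

Shifted linear systems are the standard means of computing an eigenvector to high accuracy. Given a real symmetric matrix $A$, one picks a shift $\sigma$ near the wanted eigenvalue and solves
$$(\sigma I-A)y=b. \tag{1}$$
Methods built on (1) differ in what they do between solves. Projection methods such as inverse iteration pass the normalized solution to the next solve. Search methods use it to form a direction and are free to choose the step.

Xu and Li (2021) developed the second option as Riemannian gradient ascent. They hold the shift fixed, solve each system to a constant relative accuracy from a warm start, and reach error $\varepsilon$ after $O(\log\frac1\varepsilon)$ solves. Their experiments show a clear gain from the choice of step-sizes, and they ask for further ways to accelerate search. At the other extreme, Rayleigh quotient iteration (RQI) changes the shift at every step, solves exactly, and converges cubically (Crandall, 1951; Ostrowski, 1958–59).

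These are guarantees for particular methods. They leave open how much accuracy an *arbitrary* method can extract from the same solves. Such a method could keep every vector it has seen, combine them nonlinearly, and choose unusual or random right-hand sides. To our knowledge, it was not known whether this can beat cubic convergence.

We answer the question in a model that is generous to the algorithm. It is given a matrix $A_0$ with $\|A-A_0\|\le\tau$, all computation is free, and only calls to $A$ are counted. Suppose that the $t$-th solve has relative residual $\eta_t$, and that its shift is fixed after $r(t)<t$ calls. We show that the best possible error obeys, up to constants,
$$e_0=\tau,\qquad e_t=\min\Big\{\tau e_{t-1},\ \max\big\{e_{r(t)}^2\,e_{t-1},\ \eta_t\min\{e_{r(t)}^2,\,e_{t-1}\}\big\}\Big\}, \tag{2}$$
while a matrix-vector product gives $e_t=\tau e_{t-1}$. With a fresh shift at every call, (2) becomes
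$$e_t=e_{t-1}^2\max\{e_{t-1},\eta_t\}.$$
This is the known error recursion of inexact RQI, which is therefore optimal among all algorithms. We also settle the nonsymmetric problem. Table 1 lists the main cases.

| Matrix and access | Exact solves | Fixed tolerance |
|---|---|---|
| Symmetric | $3^T$ | $2^T$ |
| Nonsymmetric, calls to $A$ and $A^\top$ | $2^{T+1}-1$ | $F_{T+2}$ |
| Nonsymmetric, calls to $A$ only | $2^{T+1}-1$ | $T+1$ |

*Table 1: The exponent $\ell$ for which the best eigenvector error after $T$ solves is $\Theta(\tau^\ell)$ as $\tau\to0$. The eigenvalue is real and simple, $n\ge3T+2$, and $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.*

Some restriction on $T$ is necessary, because $n$ products reveal $A$.

The idea behind the cubic barrier is as follows. Let $d$ be the distance from the eigenvector to the subspace on which the action of $A$ is known. The unexplored block of $A$ leaves the eigenvalue uncertain by about $\tau d^2$ and the eigenvector uncertain by about $\tau d$. A solve can reduce $d$ only to the product of these two quantities, so $\tau d$ is at best cubed. The difficulty is that a solve depends nonlinearly on the whole matrix, and so carries information about the unexplored block as well. We show that this information amounts exactly to reweighting the distribution of the block by $|\det(\sigma I-A)|$. Such a weight is too mild to concentrate it.

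Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats the standard symmetric problem. Section 5 covers matrix pairs, multiple eigenvalues and invariant subspaces, and Section 6 covers nonsymmetric matrices. Section 7 concludes. The lemmas are proved in the Appendix.

## 2. Related Work

**Shift-and-invert preconditioning.** Garber and Hazan (2015) and Garber et al. (2016) reduce leading eigenvector computation to approximate linear solves. Xu and Li (2021) replace power steps by Riemannian gradient steps and analyze them in the metric of the shifted matrix. In these works, optimality refers to the dependence of the running time on the eigengap. Our algorithm borrows their warm start, which is the best multiple of the current iterate. Its search step is a preconditioned residual correction in the manner of Davidson (1975), and its shift uses the second-order eigenvalue correction of perturbation theory.

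**Rayleigh quotient iterations.** Parlett (1974) surveys RQI. For nonnormal matrices it is quadratic, and Ostrowski's two-sided version is cubic with two solves per step. Absil et al. (2002) give a cubic version for invariant subspaces. With a fixed residual tolerance, symmetric RQI is at least quadratic (Smit and Paardekooper, 1999; Notay, 2003). So is two-sided RQI (Hochstenbach and Sleijpen, 2003; Freitag and Kürschner, 2015), which amounts to order $\sqrt2$ per solve. We raise this to $(1+\sqrt5)/2$ and show that this is the limit. A particular inner solver can do better than its tolerance guarantees, as Jia (2012) shows for MINRES. Our fixed-tolerance bounds concern methods that rely on the tolerance alone.

**Optimal order of iterations.** The question has a long history for nonlinear equations (Kung and Traub, 1974; Woźniakowski, 1975). The closest result is that of Brent, Winograd and Wolfe (1973): a root finder that evaluates a scalar function and its first derivative once per step has order at most $3$, even with memory. A solve reveals $b^\top(\sigma I-A)^{-1}b$ and its derivative in $\sigma$, so their theorem suggests the cubic barrier. It does not imply it, since a solve returns $n$ numbers and $b$ may change adaptively.

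**Oracle lower bounds.** Lower bounds for randomized algorithms that use matrix-vector products are due to Simchowitz et al. (2018), Braverman et al. (2020), Chewi et al. (2023), Dereziński et al. (2026) and Chen et al. (2026), among others. Several of these works track the conditional law of an unexplored block. We adopt that strategy and extend it to solves. The determinant weight in our formula arises as it does in the Kac–Rice formula (Azaïs and Wschebor, 2009). We also use spectral averaging (Wegner, 1981) and a bound on the inverse of a random matrix in the spirit of Sankar et al. (2006).

## 3. Oracles and Schedules

Norms are Euclidean or spectral, and $\theta(x,v)$ is the angle between the lines spanned by $x$ and $v$. Fix a symmetric $n\times n$ matrix $A_0$ with $\|A_0\|\le1$, a radius $\tau\in(0,1]$, and an index $i$. The unknown matrix lies in the ball
$$\mathcal B=\{A=A^\top:\|A-A_0\|\le\tau\}.$$
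Let $(\lambda,v)$ and $(\lambda_0,v_0)$ be the $i$-th largest eigenvalues of $A$ and $A_0$, with unit eigenvectors. Note that $\|\lambda I-A\|\le4$. We say that $\lambda_0$ has *gap* $\Delta\in(0,1]$ if the other $n-1$ eigenvalues of $A_0$ are at distance at least $\Delta$ from it.

An algorithm is any measurable, possibly randomized, procedure that knows $A_0$ and $\tau$ and makes two kinds of calls.

- A *product* takes $y$ and returns $Ay$.
- A *solve* with tolerance $\eta\in[0,\frac12]$ takes $\sigma\in\mathbb R$ and $b$. It returns a pair $(y,Ay)$ with $\|(\sigma I-A)y-b\|\le\eta\|b\|$. If $\sigma$ is an eigenvalue of $A$, it reports only that fact.

A warm start from a vector with known image is a change of right-hand side, so it is included. The output is a unit vector $\hat x$ and a number $\hat\lambda$.

A *schedule* marks each call $t=1,\dots,T$ as a product or a solve. For a solve, it specifies a tolerance $\eta_t$ and a time $r(t)\in\{0,\dots,t-1\}$. The shift $\sigma_t$ may depend only on the first $r(t)$ answers, while the right-hand side may depend on all earlier answers. Solves that reuse one factorization thus share the same $r(t)$. A solve may always be traded for a product.

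The *minimax error* $E_T$ of a schedule is the infimum of those $E$ for which some algorithm achieves $\sin\theta(\hat x,v)\le E$ with probability at least $2/3$, for every $A\in\mathcal B$ and every solver that meets the tolerances.

Define $e_t$ by (2) for solves and by $e_t=\tau e_{t-1}$ for products. For $\gamma>0$, let $e_t[\gamma]$ be the same sequence with $\tau$ and all $\eta_t$ multiplied by $\gamma$. By induction, $e_t[\gamma]$ lies between $e_t$ and $\gamma^{3^t}e_t$. The normalized sequence $a_t=e_t[\gamma]/(\gamma\tau)$ starts at $a_0=1$. It satisfies $a_t=\gamma\tau a_{t-1}$ for a product and, with $r=r(t)$,
$$a_t=\min\Big\{\gamma\tau a_{t-1},\ \max\big\{(\gamma\tau)^2a_r^2a_{t-1},\ \gamma\eta_t\min\{\gamma\tau a_r^2,a_{t-1}\}\big\}\Big\} \tag{3}$$
for a solve.

## 4. Standard Eigenvector Computation

We first describe a search method, and then show that no algorithm improves on it.

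### 4.1 Algorithm

Suppose that $\lambda_0$ has gap $\Delta$, and put
$$C=120/\Delta^2,\qquad \kappa=2\tau/\Delta,\qquad R=(\lambda_0I-A_0)^{+}.$$
After each call, Algorithm 1 takes a step along the Riemannian gradient of $\frac12x^\top Ax$ on the sphere, preconditioned by $R$.

**Algorithm 1** Shift-and-invert search for a given schedule

1. Let $a_t=e_t[C]/(C\tau)$, $x_0=0$, $\hat x_0=v_0$ and $\hat\lambda_0=\lambda_0$.
2. For $t=1,\dots,T$:
   - If $a_t=C\tau a_{t-1}$, set $x_t=\hat x_{t-1}$ and request the product $Ax_t$.
   - Otherwise, set $\sigma_t=\hat\lambda_{r(t)}+14\kappa a_{r(t)}^2$. Choose $\beta\in\mathbb R$ to minimize the norm of $b=\hat x_{t-1}-\beta(\sigma_tI-A)x_{t-1}$. Obtain $y$ from a solve with $(\sigma_t,b)$, and let $x_t$ be $\beta x_{t-1}+y$ normalized.
   - Set $\rho_t=x_t^\top Ax_t$ and $g_t=Ax_t-\rho_tx_t$.
   - Set $\hat x_t=(x_t+Rg_t)/\|x_t+Rg_t\|$ and $\hat\lambda_t=\rho_t+g_t^\top Rg_t$.
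3. Output $\hat x_T$ and $\hat\lambda_T$.

After a solve, $Ax_t$ is available by linearity, so each iteration makes one call. The analysis shows that $\sigma_t>\lambda$. For the leading eigenvector, all the systems are therefore positive definite.

### 4.2 Analysis

#### 4.2.1 Potential Function

For an arbitrary algorithm, let $\mathcal Y_t$ be the span of the vectors $y$ whose images $Ay$ were returned in the first $t$ calls. We measure progress by
$$d_t=\operatorname{dist}(v,\mathcal Y_t),\qquad d_0=1.$$

For the lower bound, we draw $A$ uniformly from $\mathcal B$. Its eigenvalues are then almost surely simple. We answer the $t$-th call, if it is a solve, by
$$y=(\sigma_tI-A)^{-1}\tilde b_t,\qquad \tilde b_t=b_t+\eta_t\|b_t\|\xi_t, \tag{4}$$
where the $\xi_t$ are independent and uniform on the unit sphere. If the call is a product, $\tilde b_t$ denotes the vector submitted.

Let $\mathcal F_t$ be generated by the algorithm's random seed, all of $\xi_1,\dots,\xi_T$, and the first $t$ answers. We say that an object is *known at time $t$* if it is $\mathcal F_t$-measurable. Examples are $\mathcal Y_t$, $A\mathcal Y_t$, $\tilde b_{t+1}$, and the affine space
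$$\mathcal A_t=\{A'=A'^\top:\ A'y=Ay\ \text{ for all } y\in\mathcal Y_t\}.$$

#### 4.2.2 Main Results

**Theorem 1** *Fix a schedule with $3T+2\le n$, and let $\delta\in(0,1)$. If some tolerance is positive, assume that $\lambda_0$ has gap $\Delta\ge8\tau$. If all tolerances are zero, assume no gap and put $\Delta=1$. Let*
$$c=\frac{\Delta\delta^2}{1600\,n^{10}}.$$
*If $A$ is uniform on $\mathcal B$ and solves are answered by (4), then every algorithm satisfies*
$$\sin\theta(\hat x,v)\ge e_T[c]\qquad\text{and}\qquad|\hat\lambda-\lambda|\ge\frac{e_T[c]^2}{c\tau}$$
*with probability at least $1-\delta$.*

**Theorem 2** *Suppose that $\lambda_0$ has gap $\Delta$ and $\tau\le1/(4C^2)$. For every schedule, every $A\in\mathcal B$ and every solver that meets the tolerances, Algorithm 1 satisfies*
$$\sin\theta(\hat x_T,v)\le e_T[C]\qquad\text{and}\qquad|\hat\lambda_T-\lambda|\le\frac{e_T[C]^2}{C\tau}.$$

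Taking $\delta=\frac12$, we obtain under the hypotheses of both theorems
$$c^{3^T}e_T\le E_T\le C^{3^T}e_T. \tag{5}$$
The constants are independent of $\tau$ and of the sizes of the tolerances. For $j$ shifts used in $m_1,\dots,m_j$ consecutive exact solves, this reads
$$E_T=\Theta\big(\tau^{(2m_1+1)\cdots(2m_j+1)}\big).$$

To state the result in classical terms, say that an iteration has *order $q$* if there is $\vartheta>0$ with the following property. In every dimension, near every simple eigenpair and for every $j$, its error after $j$ steps is $O(\tau^{\vartheta q^j})$ as $\tau\to0$, with probability at least $2/3$. An iteration whose error is at most a constant times the $q$-th power of the previous error has order $q$ in this sense.

**Corollary 3** *Consider iterations whose steps follow a fixed pattern of $m\ge1$ solves and $k\ge0$ products, with the shifts chosen once per step. The highest attainable order is $2m+1$ for exact solves and $2$ for a fixed positive tolerance.*

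**Proof** Write $e_t\asymp\tau^{\ell_t}$. A product adds $1$ to the exponent. An exact solve gives $\ell_t=\ell_{t-1}+2\ell_{r(t)}$, and a solve with fixed tolerance gives $\ell_t=\max\{\ell_{t-1}+1,2\ell_{r(t)}\}$. Let $q=2m+1$ or $q=2$, respectively. One step maps $\ell$ into $[q\ell,\,q(\ell+k)+m]$, so the exponent after $j$ steps is $\Theta(q^j)$. Now apply Theorem 2, and apply Theorem 1 in a dimension $n\ge3j(m+k)+2$. ∎

**Remark** Started from $v_0$ with one product, RQI reaches $O(\tau^{3^T})$ after $T$ exact solves. Up to constants, everything that search, memory and randomness can add is worth that one product. At the other extreme, a single fixed shift gives the exponent $2T+1$. So no step-size rule raises the order of the fixed-shift method of Xu and Li (2021) above one.

**Remark** With exact solves, Theorem 1 does not need $\tau$ to be small. Take $A_0=0$ and $\tau=1$. Reaching error $\varepsilon$ with probability above $\frac12$ on a random matrix from the unit ball then takes at least
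$$\min\Big\{\frac{n-2}3,\ \log_3\log\frac1\varepsilon-\log_3\log(6400\,n^{10})\Big\}$$
calls.

The theorem also tolerates side information with at most $K$ possible values. Fix each value in turn, apply the theorem with $\delta/K$, and take a union bound. In particular, revealing the inertia of each shifted matrix changes no exponent.

The proofs rest on five lemmas. In the first four, $A$ is uniform on $\mathcal B$, solves are answered by (4), and $t<n$.

**Lemma 4** *Conditionally on $\mathcal F_t$, the matrix $A$ has a density on $\mathcal A_t$ proportional to*
$$\mathbf 1_{\mathcal B}(A')\prod_{j\in J_t}|\det(\sigma_jI-A')|,$$
*where $J_t$ is the set of solves $j\le t$ with $\mathcal Y_j\ne\mathcal Y_{j-1}$.*

The weight is the modulus of a polynomial of degree less than $n^2$, however close the shifts are to the spectrum. To use this, put
$$\zeta=\frac{\delta}{4n^2},\qquad \Gamma=\frac{2n^6}{\delta\tau},\qquad \omega=\frac{\delta^2\tau}{80\,n^{10}},$$
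so that $c\tau=\Delta\omega/20$. Let $\mathcal G$ be the event $\|A-A_0\|\le(1-\zeta)\tau$. By scaling of volume, $\Pr(\mathcal G^c)\le n^2\zeta=\delta/4$.

**Lemma 5** *Let a symmetric matrix $D$ and a set $\mathcal E\subseteq\mathcal A_t$ be known at time $t$, with $\|D\|=1$ and $D\mathcal Y_t=0$. Suppose that $\{z\in\mathbb R:A'+zD\in\mathcal E\}$ has measure at most $L$ for every $A'\in\mathcal A_t$. Then $\Pr(A\in\mathcal E,\ \mathcal G)\le\Gamma L$.*

The next two lemmas quantify the remaining uncertainty in the eigenvalue and in the eigenvector.

**Lemma 6** *If $\sigma$ and $a>0$ are known at time $t$, then*
$$\Pr\big(d_t\ge a,\ |\sigma-\lambda|\le\omega a^2,\ \mathcal G\big)\le\frac{\delta}{4n}.$$

**Lemma 7** *If a subspace $\mathcal W\supseteq\mathcal Y_t+A\mathcal Y_t$ is known at time $t$ and $2\dim\mathcal W-\dim\mathcal Y_t\le n$, then*
$$\Pr\big(\operatorname{dist}(v,\mathcal W)<\omega d_t,\ \mathcal G\big)\le\frac{\delta}{4n}.$$

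The last lemma shows that the search step of Algorithm 1 reaches both limits.

**Lemma 8** *Under the hypotheses of Theorem 2, suppose that $t=0$ or $\sin\theta(x_t,v)\le a_t$. Then $\sin\theta(\hat x_t,v)\le4\kappa a_t$ and $|\hat\lambda_t-\lambda|\le13\kappa a_t^2$.*

**Proof of Theorem 1**

Let $a_t=e_t[c]/(c\tau)$. We exclude a few unlikely events, prove $d_t\ge a_t$ by induction, and then pass to the output.

*Excluded events.* For $1\le t\le T+1$, with $\tilde b_{T+1}=\hat x$, let
$$\mathcal W_t=\mathcal Y_{t-1}+A\mathcal Y_{t-1}+\mathbb R\tilde b_t.$$
This space is known at time $t-1$, and $2\dim\mathcal W_t-\dim\mathcal Y_{t-1}\le3T+2\le n$.

For each solve, choose a unit vector $u_t$ orthogonal to $\mathcal Y_{t-1}+A\mathcal Y_{t-1}+\mathbb Rb_t+\mathbb Rv$. This space has dimension at most $2T<n$, and $u_t$ can be chosen independently of $\xi_t$. Hence $\Pr(|u_t^\top\xi_t|<\zeta)\le\zeta\sqrt n$.

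By Lemmas 6 and 7 and a union bound, the following hold together with probability at least $1-\delta$.

- (a) $\operatorname{dist}(v,\mathcal W_t)\ge\omega d_{t-1}$ for all $t\le T+1$.
- (b) For every solve, $d_{r(t)}\ge a_{r(t)}$ implies $|\sigma_t-\lambda|>\omega a_{r(t)}^2$. Also, $d_T\ge a_T$ implies $|\hat\lambda-\lambda|>\omega a_T^2$.
- (c) $|u_t^\top\xi_t|\ge\zeta$ for every solve.

*Induction.* Assume that $d_j\ge a_j$ for $j<t$. Write $d=d_{t-1}$, $a=a_{t-1}$, $\sigma=\sigma_t$ and $r=r(t)$. Since $a_t\le c\tau a$, we are done whenever $d_t\ge c\tau d$. This covers the case $\mathcal Y_t=\mathcal Y_{t-1}$. It also covers a product, because then $\mathcal Y_t\subseteq\mathcal W_t$ and (a) applies.

For a solve, scale so that $\|b_t\|=1$. Write
$$v=x+\alpha y+w,\qquad x\in\mathcal Y_{t-1},\quad w\perp\mathcal Y_t,\quad\|w\|=d_t.$$
Multiplying by $\sigma I-A$ gives
$$(\sigma-\lambda)v=(\sigma I-A)x+\alpha\tilde b_t+(\sigma I-A)w. \tag{6}$$
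The first two terms on the right lie in $\mathcal W_t$, and $\|\sigma I-A\|\le|\sigma-\lambda|+4$. So (a) yields
$$d_t\ge\frac{|\sigma-\lambda|}{|\sigma-\lambda|+4}\operatorname{dist}(v,\mathcal W_t)\ge\frac15\min\{1,|\sigma-\lambda|\}\,\omega d. \tag{7}$$
If $|\sigma-\lambda|\ge\Delta/4$, this gives $d_t\ge c\tau d$ and we are done. Assume therefore that $|\sigma-\lambda|<\Delta/4$. Then (7) and (b) give
$$d_t\ge\tfrac15\omega^2a_r^2a\ge(c\tau)^2a_r^2a. \tag{8}$$
By (3), this completes the step when $\eta_t=0$.

Now let $\eta_t>0$. We may assume that $d_t<d/2$. The decomposition of $v$ then implies $|\alpha|\operatorname{dist}(y,\mathcal Y_{t-1})\ge d/2$. All eigenvalues other than $\lambda$ are at distance at least $\Delta-2\tau-\Delta/4\ge\Delta/2$ from $\sigma$. Splitting $y$ along $v$ and $v^\perp$, and using $\|\tilde b_t\|\le\frac32$, we get
$$\operatorname{dist}(y,\mathcal Y_{t-1})\le\frac32\Big(\frac d{|\sigma-\lambda|}+\frac2\Delta\Big). \tag{9}$$
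Consequently $|\alpha|\ge\frac\Delta9\min\{|\sigma-\lambda|,d\}$.

Taking the inner product of (6) with $u_t$ leaves only the noise and the last term, so $|\alpha|\,\eta_t\,|u_t^\top\xi_t|\le5d_t$. By (b) and (c),
$$d_t\ge\frac{\Delta\zeta\eta_t}{45}\min\{|\sigma-\lambda|,d\}\ge c\eta_t\min\{c\tau a_r^2,a\}. \tag{10}$$
Together, (8), (10) and (3) give $d_t\ge a_t$.

*Output.* Since $\hat x\in\mathcal W_{T+1}$, (a) gives $\sin\theta(\hat x,v)\ge\omega a_T\ge e_T[c]$. By (b), $|\hat\lambda-\lambda|>\omega a_T^2\ge e_T[c]^2/(c\tau)$. ∎

**Proof of Theorem 2**

Put $\bar\tau=C\tau=60\kappa/\Delta$, so that $\bar\tau\le\Delta^2/480$. By Lemma 8, it suffices to show that $\sin\theta(x_t,v)\le a_t$ for $t\ge1$. We use induction, writing $a=a_{t-1}$. A product gives $\sin\theta(x_t,v)\le4\kappa a\le\bar\tau a=a_t$.

For a solve, Lemma 8 at time $r=r(t)$ gives
$$0<\sigma_t-\lambda\le27\kappa a_r^2\le\tfrac12\bar\tau a_r^2.$$
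The other eigenvalues are at distance at least $\Delta/2$ from $\sigma_t$.

The choice $\beta=0$ shows that $\|b\|\le1$. We claim also that $(\sigma_t-\lambda)\|b\|\le7a$. This is clear for $t=1$. For $t>1$, consider the $\beta$ that cancels the $v$-component of $b$. It gives
$$\|b\|\le4\kappa a+\frac{5\tan\theta(x_{t-1},v)}{\sigma_t-\lambda},$$
which proves the claim.

The vector $x_t$ is parallel to $(\sigma_tI-A)^{-1}(\hat x_{t-1}+f)$ with $\|f\|\le\eta_t\|b\|\le\frac12$. Since $|v^\top(\hat x_{t-1}+f)|\ge\frac14$,
$$\tan\theta(x_t,v)\le\frac{8(\sigma_t-\lambda)}\Delta\big(4\kappa a+\eta_t\|b\|\big)\le\tfrac12\bar\tau^2a_r^2a+\tfrac12C\eta_t\min\{\bar\tau a_r^2,a\}.$$
The algorithm solves only when $a_t$ equals the maximum in (3), so the right side is at most $a_t$. ∎

## 5. Generalized Eigenvector Computation and Other Extensions

### 5.1 Matrix Pairs

Consider $Av=\lambda Bv$, where $B$ is positive definite and given to the algorithm in full. Put $\tilde A=B^{-1/2}AB^{-1/2}$. The system $(\sigma B-A)y=b$ is equivalent to
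$$(\sigma I-\tilde A)B^{1/2}y=B^{-1/2}b.$$
Theorems 1 and 2 therefore hold unchanged for every such $B$. The normalization becomes $-B\preceq A_0\preceq B$, and the ball becomes $-\tau B\preceq A-A_0\preceq\tau B$. Angles are measured in the $B$-inner product and residuals in the $B^{-1}$-norm.

### 5.2 Blocks and Multiple Eigenvalues

Suppose that solves are exact, and that a call may submit several vectors at once with a common shift. Let $N$ be the total number of vectors submitted. Let the output be a subspace $\hat{\mathcal X}$ of dimension at most $k$, where $3N+2k\le n$. Then $\operatorname{dist}(v,\hat{\mathcal X})\ge e_T[c]$ still holds with probability at least $1-\delta$.

Indeed, Lemmas 4–7 apply when the vectors are processed one at a time. Replace $\mathbb R\tilde b_t$ in $\mathcal W_t$ by the span of the block, or by $\hat{\mathcal X}$ at the end. Then (6)–(8) hold as before. Simultaneous right-hand sides thus do not raise the order.

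A promise that the eigenvalue has multiplicity $p$ does not raise it either. A call to $I_p\otimes A$ is a block call to $A$. A unit output vector $(\hat x^{(1)},\dots,\hat x^{(p)})$ has squared distance $\sum_j\|\hat x^{(j)}\|^2\sin^2\theta(\hat x^{(j)},v)$ from the eigenspace $\mathbb R^p\otimes v$. Let $\hat{\mathcal X}$ be the span of its blocks. If $n\ge p(3T+2)$, the distance is at least $e_T[c]$ with probability at least $1-\delta$.

### 5.3 Invariant Subspaces

The work for separated eigenvalues cannot be shared.

**Theorem 9** *Fix $k$ indices whose eigenvalues in $A_0$ are pairwise at least $\Delta$ apart, where $4\tau\le\Delta\le1$. Let $c=\Delta\delta^2/(1600n^{10})$, and let $A$ be uniform on $\mathcal B$. Suppose that an algorithm makes $N$ calls in any adaptive order, of which at most $T$ are exact solves and the rest are products. Suppose that it outputs a $k$-dimensional subspace $\hat{\mathcal X}$, and that $3N+2k\le n$. Then, with probability at least $1-k\delta$, one of the $k$ eigenvectors $v$ satisfies*
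$$\operatorname{dist}(v,\hat{\mathcal X})\ge(c\tau)^{(N+1)3^{\lfloor T/k\rfloor}}.$$

**Proof** Charge a solve to an index if its shift is at distance less than $\Delta/2$ from the corresponding eigenvalue of $A_0$. Each solve is charged to at most one index.

For a given index, put $\ell_0=1$. Let $\ell_t=3\ell_{t-1}$ if call $t$ is charged to it, and $\ell_t=\ell_{t-1}+1$ otherwise. The threshold $a_t=(c\tau)^{\ell_t-1}$ is known at time $t$. So (a) and (b), with $r(t)=t-1$ and with $\hat{\mathcal X}$ in place of $\mathbb R\hat x$, hold for all $k$ indices with probability at least $1-k\delta$.

An uncharged solve has $|\sigma-\lambda|\ge\Delta/4$. Hence (a), (7) and (8) give $d_t\ge a_t$ by induction, and $\operatorname{dist}(v,\hat{\mathcal X})\ge(c\tau)^{\ell_N}$. Some index is charged at most $\lfloor T/k\rfloor$ times, and for that index $\ell_N\le(N+1)3^{\lfloor T/k\rfloor}$. ∎

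The Grassmann iteration of Absil et al. (2002) uses $k$ solves per cubic step. Its order per solve, $3^{1/k}$, is therefore optimal.

## 6. Nonsymmetric Eigenvector Computation

Let $A_0$ now be any real matrix with $\|A_0\|\le1$ and an algebraically simple real eigenvalue $\lambda_0$, with unit right and left eigenvectors $v_0$ and $v_0'$. Let $\mathcal B$ be the ball of radius $\tau$ around $A_0$ in $\mathbb R^{n\times n}$. Calls may be made to $A$ or to $A^\top$, and every shift is fresh.

We use standard perturbation theory for a simple eigenvalue. Every real $A$ near $A_0$ has exactly one eigenvalue $\lambda$ in a fixed disc around $\lambda_0$. It is real, and it depends smoothly on $A$, as do its unit right and left eigenvectors $v$ and $v'$. There are constants $\Delta\in(0,1]$ and $K$ such that $|v'^\top v|\ge1/K$ and, for $0<|\sigma-\lambda|\le\Delta$,
$$(\sigma I-A)^{-1}=\frac{vv'^\top}{(\sigma-\lambda)\,v'^\top v}+R(\sigma),\qquad\|R(\sigma)\|\le K,\qquad R(\sigma)v=0. \tag{11}$$
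The reduced resolvent $R(\sigma)$ extends to $\sigma=\lambda$, and the same statements hold for $A^\top$.

**Theorem 10** *Let $n\ge3T+2$, and let all solves have the same tolerance $\eta\le\frac12|v_0'^\top v_0|$. As $\tau\to0$, the minimax error for $v$ is $\Theta(\tau^\ell)$, where:*

1. *$\ell=2^{T+1}-1$ if $\eta=0$, with or without calls to $A^\top$;*
2. *$\ell=F_{T+2}$ if $\eta>0$ and calls to $A^\top$ are allowed;*
3. *$\ell=T+1$ if $\eta>0$ and they are not allowed.*

*The implied constants depend only on $A_0$, $\lambda_0$, $T$ and $\eta$.*

Let $\mathcal Y_t'$ be the span of the vectors whose images under $A^\top$ have been returned, and put $d_t'=\operatorname{dist}(v',\mathcal Y_t')$.

**Lemma 11** *Let $\tau$ be small, let $A$ be uniform on $\mathcal B$, and answer solves as in (4). Lemma 7 holds under the condition $2\dim\mathcal W-\dim\mathcal Y_t+\dim\mathcal Y_t'\le n$, and so does its transposed version. Moreover, if $\sigma$ and $a>0$ are known at time $t$, then*
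$$\Pr\big(d_td_t'\ge a,\ |\sigma-\lambda|\le\omega a,\ \mathcal G\big)\le\frac\delta{4n}.$$

**Proof of Theorem 10**

Attach a pair of exponents to a run, starting from $(\ell,\ell')=(1,1)$. A call to $A$ leaves $\ell'$ fixed and makes the update
$$\ell\leftarrow2\ell+\ell'\quad\text{if }\eta=0,\qquad\qquad\ell\leftarrow\ell+\ell'\quad\text{if }\eta>0. \tag{12}$$
A call to $A^\top$ acts in the same way with the roles exchanged. We show that no algorithm beats these exponents and that one algorithm attains them. We then maximize $\ell$.

*Lower bound.* Take $\delta=\frac12$, so that $\omega\asymp\tau$. We claim that $d_t\ge c_t\tau^{\ell-1}$ and $d_t'\ge c_t\tau^{\ell'-1}$ for constants $c_t>0$ chosen inductively. These thresholds are known at time $t$. By Lemma 11, the analogues of (a), (b) and (c) therefore hold with probability at least $\frac12$.

Suppose that the claim holds before a call to $A$. The call leaves $d_t'$ unchanged. A product gives $d_t\gtrsim\tau^\ell$, which suffices since $\ell'\ge1$. For a solve, the analogue of (b) gives $|\sigma-\lambda|\gtrsim\tau^{\ell+\ell'-1}$. The derivation of (7) did not use symmetry, so $d_t\gtrsim\tau^{2\ell+\ell'-1}$.

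If $\eta>0$ and $|\sigma-\lambda|<\Delta/4$, then (11) gives (9) up to a constant factor. The case analysis leading to (10) therefore shows that, for every shift,
$$d_t\gtrsim\min\{\tau d_{t-1},|\sigma-\lambda|\}\gtrsim\tau^{\ell+\ell'-1}.$$
Calls to $A^\top$ are handled in the same way, which proves the claim. By (a), the final error is $\gtrsim\tau^\ell$.

*Upper bound.* Keep vectors $x$ and $x'$, initially zero and later of unit length, for which $Ax$ and $A^\top x'$ are known. Put $P=I-xx^\top$ and $P'=I-x'x'^\top$. We maintain
$$\|Pv\|=O(\tau^{\ell-1}),\qquad\|P'v'\|=O(\tau^{\ell'-1}).$$
The matrix $\hat A=A-P'(A-A_0)P$ can be computed from $A_0$, $Ax$ and $A^\top x'$, and it is within $2\tau$ of $A_0$. Let $(\hat\lambda,\hat v,\hat v')$ be its eigentriple near that of $A_0$.

We have $\|(\lambda I-\hat A)v\|=O(\tau^\ell)$. Applying the reduced resolvent of $\hat A$ gives $\sin\theta(\hat v,v)=O(\tau^\ell)$. Likewise $\sin\theta(\hat v',v')=O(\tau^{\ell'})$. The identity
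$$(\lambda-\hat\lambda)\,\hat v'^\top v=\hat v'^\top P'(A-A_0)Pv$$
then gives $|\lambda-\hat\lambda|=O(\tau^{\ell+\ell'-1})$.

Take $\sigma=\hat\lambda+K'\tau^{\ell+\ell'-1}$, with a constant $K'$ large enough to ensure $\sigma>\lambda$. Solve with right-hand side $\hat v$, and let the new $x$ be the normalized solution. The residual $f$ has norm at most $\eta$, so $|v'^\top(\hat v+f)|$ is bounded below for small $\tau$. By (11),
$$\sin\theta(x,v)=O\big(\tau^{\ell+\ell'-1}(\tau^\ell+\eta)\big),$$
which realizes (12). A transposed solve updates $x'$ in the same way. The output $\hat v$ has error $O(\tau^\ell)$.

*Maximizing $\ell$.* If $\eta=0$, each call doubles $\ell+\ell'$. So $\ell\le2^{T+1}-1$, with equality when all calls go to $A$. If $\eta>0$, induction shows that after $t$ calls the larger exponent is at most $F_{t+2}$ and the smaller is at most $F_{t+1}$. Alternating calls that end with $A$ attain $\ell=F_{T+2}$. Without transposed calls, $\ell'=1$ throughout and $\ell=T+1$. ∎

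**Remark** The golden-ratio order does not require $A_0$. Given good starting vectors, alternate inexact solves for $x$ and $x'$, and recompute $\sigma=x'^\top Ax/x'^\top x$ after *each* solve. The error in $\sigma$ is at most a constant times the product of the two angles. By (11), unless $\sigma$ is already the eigenvalue, the same bound holds for the new angle. This is the Fibonacci recursion. Two solves thus have order $(3+\sqrt5)/2\approx2.62$, compared with $2$ when they share a shift.

## 7. Conclusion

We have determined, up to constants, the best local accuracy that any algorithm can obtain from a schedule of shifted solves. For symmetric matrices, the orders of exact and inexact RQI cannot be improved, and a preconditioned search step attains the optimal exponent for every schedule. For nonsymmetric matrices, access to the transpose improves the order with fixed-tolerance solves but not with exact ones.

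The results assume real shifts and exact arithmetic, and we have not optimized the dependence of the constants on $n$. We leave open the range $(n-2)/3<T<n$, tolerances in the energy norm used by Xu and Li (2021), and oracles that also return the value of $\det(\sigma I-A)$.

## Appendix

### Proof of Lemma 4

The claim holds for $t=0$, since $\mathcal F_0$ is independent of $A$. For the induction, condition on $\mathcal F_{t-1}$, which fixes the next call. Write $\mathcal Y=\mathcal Y_{t-1}$ and $\mathcal A=\mathcal A_{t-1}$, and let $\pi$ be the current density. Let the $m$ columns of $Q$ be an orthonormal basis of $\mathcal Y^\perp$. The directions of $\mathcal A$ are the matrices $QZQ^\top$ with $Z$ symmetric.

A product is an affine function on $\mathcal A$ whose fibers are the possible spaces $\mathcal A_t$. By Fubini's theorem, conditioning on it restricts $\pi$ to a fiber.

For a solve, put $S=\sigma_tI-A'$ for $A'\in\mathcal A$. The restriction of $S$ to $\mathcal Y$ does not depend on $A'$, and hence neither does $\mathcal R=S\mathcal Y$. If the polynomial $\det S$ vanishes identically on $\mathcal A$, the answer is predetermined and nothing changes. Otherwise $S$ is almost surely invertible and $\dim\mathcal R=\dim\mathcal Y$. If $\tilde b_t\in\mathcal R$, the answer is a predetermined vector of $\mathcal Y$, and again nothing changes.

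In the remaining case, consider the map $\Psi(A')=S^{-1}\tilde b_t=y$ on the part of $\mathcal A$ where $S$ is invertible. Here $Q^\top y\ne0$. Since $(Sx)^\top y=x^\top\tilde b_t$ for $x\in\mathcal Y$, the map takes values in a fixed translate of the $m$-dimensional space $\mathcal R^\perp$. Its differential is
$$Z\mapsto S^{-1}Q\,(ZQ^\top y).$$

The inner map $Z\mapsto ZQ^\top y$ is onto $\mathbb R^m$, and its normal Jacobian depends only on $y$. The outer map is the inverse of $S:\mathcal R^\perp\to\mathcal Y^\perp$. As a map from $\mathcal R\oplus\mathcal R^\perp$ to $\mathcal Y\oplus\mathcal Y^\perp$, the matrix $S$ is block triangular. Its block from $\mathcal R$ to $\mathcal Y$ is the adjoint of $S|_{\mathcal Y}$, which is fixed. So the determinant of its other diagonal block is a fixed nonzero multiple of $\det S$.

The normal Jacobian of $\Psi$ is therefore $h(y)/|\det S|$ for a positive function $h$. By the coarea formula, for every measurable $\phi\ge0$,
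$$\int_{\mathcal A}\phi\,\pi=\int\frac1{h(y)}\Big(\int_{\Psi^{-1}(y)}\phi\,\pi\,|\det S|\Big)\,dy.$$
The fiber $\Psi^{-1}(y)$ is $\mathcal A_t$ with the zeros of $\det S$ removed. Thus the conditional density on $\mathcal A_t$ is proportional to $\pi\,|\det S|$. ∎

### Proof of Lemma 5

Condition on $\mathcal F_t$ and on the line through $A$ in direction $D$. By Lemma 4, the position on this line has density proportional to $|p|$ on the interval $J$ cut out by $\mathcal B$. Here $p$ is a polynomial of degree at most $tn<n^2$.

The orthonormal Legendre polynomial of degree $j$ on $J$ has squared maximum $(2j+1)/|J|$. Expanding $p$ and applying the Cauchy–Schwarz inequality gives
$$\|p\|_\infty^2\le\frac{n^4}{|J|}\|p\|_2^2\le\frac{n^4}{|J|}\|p\|_\infty\|p\|_1.$$
So the density is at most $n^4/|J|$. If the line contains a matrix for which $\mathcal G$ holds, then $|J|\ge2\zeta\tau$, and the density is at most $n^4/(2\zeta\tau)=\Gamma$. Other lines contribute nothing to the event. ∎

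### Proof of Lemma 6

Let $D$ be the orthogonal projector onto $\mathcal Y_t^\perp$. Along a line $A'+zD$, the $i$-th eigenvalue $\lambda(z)$ is nondecreasing and Lipschitz. Wherever it is simple, its derivative is $v^\top Dv=d_t^2$.

Let $\mathcal E$ consist of the matrices for which this eigenvalue is simple, $d_t\ge a$, and $|\sigma-\lambda|\le\omega a^2$. The intersection of $\mathcal E$ with the line has measure at most
$$\frac1{a^2}\int\frac{d\lambda}{dz}\,\mathbf 1\{|\sigma-\lambda(z)|\le\omega a^2\}\,dz\le2\omega.$$
Lemma 5 bounds the probability by $2\omega\Gamma\le\delta/(4n)$. ∎

### Proof of Lemma 7

Let $k=\dim\mathcal W-\dim\mathcal Y_t$. The case $k=0$ is trivial. Let the columns of $U$ be an orthonormal basis of $\mathcal W\cap\mathcal Y_t^\perp$. By the dimension condition, there is a matrix $V$ with $k$ orthonormal columns in $\mathcal W^\perp$. Put $M=V^\top AU$.

The direction $D=V_jU_l^\top+U_lV_j^\top$ has norm one, vanishes on $\mathcal Y_t$, and changes only the entry $M_{jl}$, at unit speed. So $\det M$ is a nonzero polynomial on $\mathcal A_t$, and $M$ is almost surely invertible.

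Along a line in direction $D$, Cramer's rule shows that $(M^{-1})_{lj}$ is either zero or of the form $1/(z-z_0)$. Its modulus therefore exceeds $1/(5n\omega)$ on a set of measure at most $10n\omega$. Apply Lemma 5 to all entries. Outside a subset of $\mathcal G$ of probability at most $10n^3\omega\Gamma=\delta/(4n)$, we have $\|M^{-1}\|\le1/(5\omega)$ on $\mathcal G$.

Write $v=x+Us+w$ with $x\in\mathcal Y_t$ and $w\perp\mathcal W$. Since $x$, $Ax$ and $Us$ lie in $\mathcal W$,
$$0=V^\top(A-\lambda I)v=Ms+V^\top(A-\lambda I)w.$$
Hence $\|s\|\le4\|w\|/(5\omega)$. As $\omega\le\frac15$, we conclude that $d_t\le\|s\|+\|w\|\le\|w\|/\omega$. ∎

### Proof of Lemma 8

Put $M=\lambda I-A$ and $M_0=\lambda_0I-A_0$. By Weyl's inequality, $|\lambda-\lambda_0|\le\tau$, so $\|R(M-M_0)\|\le\kappa$. Since $Mv=0$ and $RM_0=I-v_0v_0^\top$, we get $\sin\theta(v_0,v)\le\kappa$. This proves the case $t=0$.

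For $t\ge1$, drop the index. Choosing the sign of $v$, write $x=\cos\theta\,v+dw$, where $w\perp v$ is a unit vector and $d=\sin\theta\le a_t\le\bar\tau=C\tau$. Put $\mu=\lambda-\rho=d^2w^\top Mw$. Then
$$|\mu|\le4d^2,\qquad g=-dMw+\mu x,\qquad\|g\|\le\|Mx\|\le4d.$$
Moreover,
$$\|RMw-w\|\le\kappa+|v_0^\top w|\le2\kappa,\qquad\|Rx\|\le\frac{\kappa+d}\Delta\le\frac{2\bar\tau}\Delta.$$
Using $4\bar\tau^2\le\tau$, we obtain $Rg=-dw+h$ with
$$\|h\|\le2\kappa d+8d\bar\tau^2/\Delta\le3\kappa d.$$
Thus $x+Rg=\cos\theta\,v+h$, and $\sin\theta(\hat x,v)\le\|h\|/\cos\theta\le4\kappa d$.

Finally, $-d\,g^\top w=\mu-\mu d^2$. Therefore $\hat\lambda-\lambda=-\mu d^2+g^\top h$, whose modulus is at most $4d^4+12\kappa d^2\le13\kappa d^2$. ∎

### Proof of Lemma 11

Let $Q$ and $Q'$ be orthonormal bases of $\mathcal Y_t^\perp$ and $\mathcal Y_t'^\perp$. The matrices that agree with the known images form an affine space with directions $Q'ZQ^\top$, where $Z$ is now an arbitrary rectangular matrix.

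*Conditional density.* Consider a solve with $A$ at the next call, and put $S=\sigma I-A'$. The answer is predetermined if $\det S\equiv0$ or $\tilde b\in S\mathcal Y_t$. Otherwise, $\Psi(A')=S^{-1}\tilde b$ takes values in a fixed translate of $\mathcal R^\perp$, where now $\mathcal R=S^\top\mathcal Y_t'$. Its differential is $Z\mapsto S^{-1}Q'(ZQ^\top y)$, with $Q^\top y\ne0$.

The matrix $S$ maps $\mathcal R^\perp$ onto $\mathcal Y_t'^\perp$, and its block from $\mathcal R$ to $\mathcal Y_t'$ is fixed. So the normal Jacobian is again $h(y)/|\det S|$. Transposed solves are handled in the same way. Lemma 4 follows, and so does Lemma 5 for directions $D$ with $D\mathcal Y_t=0$ and $D^\top\mathcal Y_t'=0$.

*Eigenvector.* In the proof of Lemma 7, the new dimension condition lets us choose $V$ orthogonal to $\mathcal W+\mathcal Y_t'$. We use the directions $D=V_jU_l^\top$, and the rest is unchanged.

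*Eigenvalue.* Let $q$ and $q'$ be columns of $Q$ and $Q'$. Along a chord $A'+zq'q^\top$ of $\mathcal B$,
$$\frac{d\lambda}{dz}=\frac{(v'^\top q')(q^\top v)}{v'^\top v}.$$
If $d_td_t'\ge a$, this has modulus at least $a/n$ for some pair of columns.

For fixed $\mu$, the function $\det(\mu I-A'-zq'q^\top)$ is affine in $z$. If $\lambda(z)$ takes the value $\mu$ twice, then $\mu$ is an eigenvalue along the whole chord. Since $\lambda$ is the only eigenvalue in its disc, $\lambda(z)$ is then constant. Hence $\lambda(z)$ is monotone on every such chord.

It follows that the set where $|d\lambda/dz|\ge a/n$ and $|\sigma-\lambda|\le\omega a$ meets each chord in measure at most $2n\omega$. Lemma 5 and a union bound over at most $n^2$ pairs give probability at most $2n^3\omega\Gamma\le\delta/(4n)$. ∎
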